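# Which Algorithms Reverse Bias? The Role of Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rambachan and Roth showed that when a prejudiced decision-maker chooses who enters the training data, more prejudice against a group makes the conditional expectation of the label more favorable to that group. The conditional expectation is a fully interacted model, and we ask whether a simpler algorithm can reverse bias too. We show that any algorithm that reverses bias, is right on average, and can fit the effect of a single feature must fit interactions of every order. The result is quantitative. A model with interactions of order $m$ misses one of the three requirements by at least a constant times $1/m$, even with unlimited data. With $n$ records and somewhat more than $\log_2 n$ binary features, the smallest attainable violation is of order exactly $1/\log n$. In a numerical example, prejudice doubles the odds that logistic regression assigns to every member of the disadvantaged group.

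## 1 Introduction

Training labels often exist only because a person chose to act. We learn whether a pedestrian carries contraband only if an officer searches them. Rambachan and Roth [1] found that prejudice in this choice has a surprising effect. An officer who applies a lower search threshold to African Americans adds low-risk people to their part of the training data, and so lowers the risk that an algorithm assigns to every African American. They call this *bias reversal*.

Their theorem concerns the conditional expectation, which keeps a separate hit rate for every combination of features. Their simulation finds the same pattern with logistic regression, which pools information across combinations. In this paper, we ask how much an algorithm can pool and still be guaranteed to reverse bias.

We impose two mild requirements. First, the average prediction for searched individuals should match their hit rate, as it does for linear or logistic regression with an intercept. Second, the algorithm should be accurate when just one feature matters. We show that these requirements and bias reversal together force the algorithm to fit *arbitrary interactions*. If all three hold up to $\varepsilon$, it must fit interactions among $k$ features up to an error of order $k\varepsilon$. An arbitrary interaction among $k$ features takes about $2^k$ records to learn, so $\varepsilon$ is at least of order $1/\log n$. We then construct an algorithm that attains this rate and keeps the standard accuracy guarantee of least squares over any given finite class.

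For intuition, suppose that the police start to search more young people while their searches of older people stay the same. Bias reversal says that no prediction rises. Accuracy on the single feature "age" can be used to stop the predictions for older people from falling. Since the algorithm is right on average, the whole adjustment must then land on the young. In effect, the algorithm fits the two age groups separately. The argument repeats within each age group for a second feature, and then for a third.

This paper builds on [1] and on the literature on selective labels [2, 3]. Kallus and Zhou [4] show that prejudiced selection can undermine fairness adjustments, and Lagziel and Lehrer [5] show that noisy screening can make the selected mean non-monotone in the threshold. Neither asks which algorithms preserve the comparative static. Our lower bound is in the spirit of Korovkin's theorem [6], in which an order-preserving operator is pinned down by a few test functions. It combines order preservation with a conserved integral, an idea we take from Crandall and Tartar [7].

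Our algorithm starts from Błasiok et al. [8], who show that least squares with a size penalty is multicalibrated in the sense of [9]. Comparing fits of increasing complexity is a device from regularity lemmas [10, 11]. Those arguments pass through about $1/\varepsilon^2$ levels of complexity to find a good one, which here would suggest the rate $1/\sqrt{\log n}$. We average over the levels and show that the *sum* of their errors is bounded. This step is reminiscent of commutator estimates in interpolation theory [12].

The analysis has limits. Our bounds are worst-case and do not say how often bias is inherited in practice. The constants in the upper and lower bounds are far apart, so they match only as rates. Finally, our algorithm is not computationally efficient, although we show that this cannot be avoided within the statistical query model.

Section 2 sets out the model, and Section 3 gives the lower and upper bounds. Section 4 considers extensions, and Section 5 gives the logistic regression example. Longer proofs are in the Appendix.

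## 2 A Model of Learning from Biased Searches

### 2.1 The population and the police

We use the model of [1]. An individual has recorded features $X\in\mathcal X=\{0,1\}^d$, unrecorded features $U$, race $R\in\{0,1\}$, and a label $Y\in\{0,1\}$ that indicates contraband. The police search according to
$$S=1\big(\mathbb E[Y\mid X,U,R]\ge c-\tau R\big),$$
where $c>0$ is the cost of a search and $\tau\ge0$ measures prejudice against African Americans ($R=1$).

Until Section 4.3 we condition on $R=1$. The distribution of white records does not depend on $\tau$. It can be held fixed in our lower bounds, so these also cover algorithms that use white records.

### 2.2 The training data

A *record* is a triple $(X,S,SY)$, and a *data law* $D$ is the distribution of a record. It is described by the distribution $p$ of $X$, the search rate $s(x)=\mathbb P(S=1\mid X=x)$, and the hit rate $y(x)=\mathbb E[Y\mid X=x,S=1]$. We fix $\pi\in(0,1/2]$ and consider only data laws with $s\ge\pi$ on the support of $p$.

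Write $D\preceq D'$ if one population and one cost generate $D$ at some $\tau$ and $D'$ at some $\tau'\ge\tau$. Everyone searched under $D$ then has risk at least $t=\max(c-\tau,0)$, and everyone added under $D'$ has risk below $t$. Thus, on the support of $p$,
$$s\le s',\qquad y\ge t,\qquad s'y'-sy\le t\,(s'-s).\tag{1}$$
It follows that $y'\le y$, which is the bias reversal theorem of [1]. More generally, (1) implies that any hit rate pooled over $x$ with fixed nonnegative weights is weakly lower under $D'$.

### 2.3 The prediction problem

An *algorithm* assigns a score $f_D:\mathcal X\to\mathbb R$ to each data law. An *$n$-sample algorithm* computes a possibly randomized score $\hat f:\mathcal X\to[0,1]$ from $n$ independent records. In that case we set $f_D(x)=\mathbb E\hat f(x)$, so that our lower bounds concern systematic effects rather than sampling noise.

Call $D$ *simple* if $X$ is uniform and $(s,y)$ depends on at most one feature. With $a_+=\max(a,0)$, define
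$$\begin{aligned}
\mathrm{Inh}&=\sup_{D\preceq D'}\mathbb E\big(f_{D'}(X)-f_D(X)\big)_+,\\
\mathrm{Cal}&=\sup_D\big|\mathbb E[S(Y-f_D(X))]\big|,\\
\mathrm{Main}&=\sup_{D\text{ simple}}\mathbb E|f_D(X)-y(X)|,
\end{aligned}$$
and let $\varepsilon=\max(\mathrm{Inh},\mathrm{Cal},\mathrm{Main})$.

The first quantity measures *inherited bias*. Consider the share of African Americans whom a cutoff on the score flags under the more prejudiced data but not under the less prejudiced data. The expectation in $\mathrm{Inh}$ is this share integrated over cutoffs. It gives no credit for scores that fall, and it vanishes exactly when the conclusion of [1] holds. The other two quantities measure calibration on average and accuracy on main effects.

Any two of the three can be made zero without looking beyond pairs of features. The overall hit rate has $\mathrm{Inh}=\mathrm{Cal}=0$. The best least-squares fit on one feature has $\mathrm{Cal}=\mathrm{Main}=0$. The score
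$$\max_i\ \min_{j,a}\ \mathbb E[Y\mid S=1,X_i=x_i,X_j=a],$$
with the minimum taken over events of positive probability, has $\mathrm{Inh}=\mathrm{Main}=0$.

## 3 Baseline results

### 3.1 Bias reversal requires interactions

For $B\subseteq\mathcal X$, let $D_B$ be the data law with $X$ uniform and
$$(s,y)=(1,\tfrac12)\text{ on }B,\qquad (s,y)=(\tfrac12,\tfrac34)\text{ off }B.$$
One can think of $B$ as the profiles that the police search indiscriminately. Write $y_B$ for the hit rate and $f_B$ for the score under $D_B$.

If $B\subseteq B'$, then $D_B\preceq D_{B'}$. To see this, let $U$ be a fair coin and let risk be $1/2$ on $B$. Off $B$, let risk be $3/4$ when $U=1$. When $U=0$, let it be $1/4$ on $B'\setminus B$ and $0$ off $B'$. With $c=1/2$, unbiased police generate $D_B$, and police with $\tau=1/4$ generate $D_{B'}$.

Which value of a binary feature is coded as $1$ is arbitrary, and our result averages over this choice. For $z\in\mathcal X$, let $B\oplus z=\{x:x\oplus z\in B\}$, where $\oplus$ is coordinatewise addition modulo 2.

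**Theorem 1.** *For any algorithm and any set $B$ whose indicator depends on at most $k$ features,*
$$\mathbb E_z\,\mathbb E_X\big|f_{B\oplus z}(X)-y_{B\oplus z}(X)\big|\le24(k+1)\,\varepsilon,$$
*where $z$ is uniform on $\mathcal X$. In particular, if $\varepsilon=0$ then $f_B=y_B$ for every $B\subseteq\mathcal X$.*

*Proof.* Write $\int_Gf=\mathbb E[f(X)1(X\in G)]$, and define
$$u(B)=\int_B\big(f_B-\tfrac12\big),\qquad v(B)=\int_{B^c}\big(\tfrac34-f_B\big).$$
The definitions of $\mathrm{Cal}$ and $\mathrm{Inh}$ give
$$|u(B)-\tfrac12v(B)|\le\varepsilon,\qquad \int_Gf_{B'}\le\int_Gf_B+\varepsilon\quad\text{for all }G\text{ and all }B\subseteq B'.\tag{2}$$

We first compare two sets $B,C$ that agree on a half-cube $G=\{x:x_i=a\}$. Let $W=B\cap G=C\cap G$. Since $W\subseteq B$, (2) gives
$$\int_W\big(f_B-\tfrac12\big)\le u(W)+\varepsilon\le\tfrac12v(W)+2\varepsilon.$$
The complement of $W$ is the disjoint union of $G^c$ and $G\setminus C$. Since $W\subseteq G$ and $D_G$ is simple,
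$$\int_{G^c}\big(\tfrac34-f_W\big)\le\int_{G^c}\big(\tfrac34-f_G\big)+\varepsilon\le2\varepsilon.$$
Since $W\subseteq C$, we also have $\int_{G\setminus C}(\frac34-f_W)\le\int_{G\setminus C}(\frac34-f_C)+\varepsilon$. Combining these bounds,
$$\int_{B\cap G}\big(f_B-\tfrac12\big)\le\tfrac12\int_{G\setminus C}\big(\tfrac34-f_C\big)+\tfrac72\varepsilon.\tag{3}$$

Next, let $\bar u(B)=\mathbb E_z\,u(B\oplus z)$, and define $\bar v$ likewise. We show by induction on $k$ that $\bar u(B)\le(8k+1)\varepsilon$. For $k=0$, the set is $\emptyset$ or $\mathcal X$, and the claim follows from (2).

For $k\ge1$, let $i$ be one of the $k$ features. Let $B^b$ be the set of $x$ that lie in $B$ once $x_i$ is set to $b$. It depends on at most $k-1$ features. On the half-cube $\{x_i=a\}$, the set $B\oplus z$ agrees with $B^{a\oplus z_i}\oplus z$. Apply (3) to this pair, sum over $a\in\{0,1\}$, and average over $z$. The sets $B^b\oplus z$ do not depend on $z_i$, so each $b$ receives weight $1/2$ on each half-cube. Hence
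$$\bar u(B)\le\tfrac14\big(\bar v(B^0)+\bar v(B^1)\big)+7\varepsilon\le\tfrac12\big(\bar u(B^0)+\bar u(B^1)\big)+8\varepsilon,$$
where the second step uses (2). This completes the induction, and (2) then gives $\bar v(B)\le(16k+4)\varepsilon$.

Finally, $\emptyset\subseteq B\subseteq\mathcal X$, and both $D_\emptyset$ and $D_{\mathcal X}$ are simple. Therefore $\mathbb E(\frac12-f_B)_+\le2\varepsilon$ and $\mathbb E(f_B-\frac34)_+\le2\varepsilon$. It follows that $\mathbb E|f_B-y_B|\le u(B)+v(B)+8\varepsilon$ for every $B$. Averaging over $z$ gives the bound $(24k+13)\varepsilon$. $\Box$

The error grows with the number of features $k$, while the number of cells grows as $2^k$. Anything that stops an algorithm from fitting interactions therefore gives a lower bound on $\varepsilon$. We consider limits on the model, on the sample, and on computation.

For the last, recall that a *statistical query algorithm* [13] adaptively requests the means of $[-1,1]$-valued functions of a record. Each answer is accurate to within a tolerance $\sigma$. The algorithm then outputs a $[0,1]$-valued score, and $f_D$ is the expectation of that score over its internal randomness.

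**Corollary 1.**

1. *Suppose $m<d$ and every $f_D$ is a sum of functions of at most $m$ features each. Then $\varepsilon\ge\dfrac1{192(m+2)}$.*
2. *If $d\ge\lceil\log_2n\rceil+3$, every $n$-sample algorithm has $\varepsilon\ge\dfrac1{384(\lceil\log_2n\rceil+4)}$.*
3. *Suppose an algorithm makes at most $q$ statistical queries of tolerance $\sigma$, and $k\ge1$ satisfies $\binom dk\ge8q/\sigma^2$. Then there is a valid way of answering the queries under which $\varepsilon\ge\dfrac1{384(k+1)}$.*

*Proof.* See Appendix A.1. $\Box$

Part 1 covers linear models with interactions of order $m$ and sums of trees of depth $m$, however they are fitted and however much data they use. Part 3 shows that if $q$ and $1/\sigma$ are polynomial in $d$, then $\varepsilon$ stays bounded away from zero as $d$ grows.

The dimension in part 2 is modest. With four million stops, about the size of the New York data in [1], 25 binary features suffice. Some such condition is needed. Consider the algorithm that reports the sample hit rate in each cell, and zero in cells with no searches. It satisfies
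$$\mathbb E|f_D-y|\le\sum_xp(x)e^{-\pi np(x)}\le\frac{2^d}{e\pi n},$$
and so it has $\varepsilon\le2^d/(\pi n)$.

Part 1 uses only data laws with uniform features, and on that class it is sharp up to a logarithm.

**Proposition 1.** *Restrict attention to data laws with $X$ uniform. For each $m\ge2$, some algorithm with interactions of order at most $m$ has $\varepsilon\le(2+\pi^{-1}\log m)/m$.*

*Proof.* Let $\delta=(\log m)/m$. Let $Tg(x)$ be the mean of $g$ after each feature of $x$ is flipped independently with probability $\delta/2$. Set $f=T\big(T(sy)/Ts\big)$.

The inner ratio is a pooled hit rate, so $f$ has $\mathrm{Inh}=0$. Since $T$ is self-adjoint and preserves means, $\mathbb E[sf]=\mathbb E[sy]$, so $\mathrm{Cal}=0$. On a simple law the ratio is within $\delta/(2\pi)$ of $y$, and $|Ty-y|\le\delta/2$, so $\mathrm{Main}\le\delta/\pi$.

The operator $T$ multiplies Fourier–Walsh terms of order $j$ by $(1-\delta)^j$. Dropping the terms of order above $m$ therefore changes $f$ by at most $(1-\delta)^m\le1/m$ in $L^2$. This adds at most $2/m$ to each of the three quantities. $\Box$

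### 3.2 An algorithm that attains the optimal rate

We now show that the rate $1/\log n$ is attainable, for every distribution of the features. The idea is to fit models at about $\log n$ levels of complexity and average them. At any one level, a change in prejudice may change which structure the model picks up, and so raise some predictions. But there is only a bounded amount of variance to explain, so this cannot matter much at many levels.

Let $H$ be any finite class of functions from $\mathcal X$ to $[0,1]$ that contains all functions of one feature with values in $\{0,1/n,\dots,1\}$. It might also contain a grid of logistic models, for example. Each member of $H$ is a *formula* of size 1. If $f,g,g'$ are formulas and $r\in\{0,\dots,n\}$, then
$$\mathrm{clip}\big(f+2^{-r}(g-g')\big)$$
is a formula of size $|f|+|g|+|g'|$, where clip truncates to $[0,1]$.

Let $L(f)=\mathbb E[S(Y-f(X))^2]$, and let $\hat L$ be its sample analogue. Set
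$$\eta=\sqrt{\frac{\log(4n|H|)}n},\qquad J=\Big\lfloor\log_{64}\frac1{4\eta}\Big\rfloor,\qquad\lambda_j=4^{-j}.$$
The algorithm is
$$h_j\in\operatorname*{arg\,min}_{\text{formulas }f}\ \hat L(f)+\lambda_j|f|,\qquad\hat f=\frac1J\sum_{j=J+1}^{2J}h_j.$$
It does not need to know $c$, $\tau$ or $\pi$.

**Theorem 2.** *If $J\ge1$, this algorithm satisfies*
$$\mathrm{Inh}\le\frac{140}{\pi^2J},\qquad\mathrm{Cal}\le2^{-J}+n^{-2},\qquad\mathrm{Main}\le2\sqrt{\eta/\pi}.$$
*Moreover, under every data law, $L(\hat f)\le\min_{f\in H}L(f)+2\eta$ with probability at least $1-n^{-2}$.*

*Proof.* See Appendix A.2. $\Box$

The smallest permitted class has $|H|\le d(n+1)^2$. When $d\le e^{\sqrt n}$, this gives $\eta=O(n^{-1/4})$ and $J$ of order $\log n$. Together with Corollary 1, this determines the optimal rate.

**Corollary 2.** *There are constants $0<C_1<C_2$, depending only on $\pi$, such that for all large $n$ and all $d$ with $\log_2n+4\le d\le e^{\sqrt n}$,*
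$$\frac{C_1}{\log n}\le\inf_{n\text{-sample algorithms}}\varepsilon\le\frac{C_2}{\log n}.$$

In Theorem 2, $\mathrm{Cal}$ and $\mathrm{Main}$ fall polynomially in $n$. For any algorithm with that property, the lower bound falls on inherited bias once $n$ is large.

*Table 1: Order of the best attainable $\varepsilon$*

| Restriction | Lower bound | Upper bound |
|---|---|---|
| Interactions of order $m<d$, uniform features | $1/m$ | $(\log m)/m$ |
| $n$ records, $\log_2n+4\le d\le e^{\sqrt n}$ | $1/\log n$ | $1/\log n$ |
| Statistical queries, $q$ and $1/\sigma$ polynomial in $d$ | constant | constant |

## 4 Extensions

### 4.1 When prejudice removes labels

In hiring or lending, prejudice raises the threshold and removes records. Bias reversal then says that predicted productivity should rise with prejudice. The more prejudiced data law is now the smaller one under $\preceq$, and a violation is again measured by $(f_{D'}-f_D)_+$ for $D\preceq D'$. The results of Section 3 therefore carry over unchanged.

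### 4.2 Noisy decision-makers

Proposition 1 of [1] shows that the conditional expectation still reverses bias when the police add noise $\xi$ to their risk assessments. It assumes that, given $(X,R)$, the noise is independent of $(Y,U)$ and has strictly increasing hazard. With many features, this robustness does not pass to calibrated algorithms. Even the *average* score can rise by a constant.

**Proposition 2.** *For any $n$-sample algorithm, there is a population with mean-zero Gaussian noise satisfying these assumptions in which raising $\tau$ from $0$ to $2/5$ raises $\mathbb E f_D(X)$ by at least $0.012-3\,\mathrm{Cal}-n^2/2^d$.*

*Proof.* Let $X$ be uniform, let $c=2/5$, and draw $B$ uniformly from all subsets of $\mathcal X$. On $B$, risk is $1$ and $\xi$ has standard deviation $1/2$. Off $B$, risk is $1/2$ and $\xi$ has standard deviation $1/50$. With $\Phi$ the normal distribution function, prejudice raises the search rate from $\Phi(1.2)$ to $\Phi(2)$ on $B$, and from $\Phi(5)$ to $\Phi(25)$ off $B$.

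At each $\tau$, averaging the data law over $B$ gives a law with a constant search rate above $0.94$ and a constant hit rate. The hit rate is below $0.7348$ at $\tau=0$ and above $0.7471$ at $\tau=2/5$. Under each averaged law, the mean score is within $\mathrm{Cal}/0.94$ of the hit rate.

Given that the $n$ feature vectors are distinct, the sample under a random $B$ is distributed as a sample from the averaged law. A repeated vector has probability at most $n^2/2^{d+1}$, and scores lie in $[0,1]$. The claimed bound therefore holds on average over $B$, and hence for some $B$. $\Box$

### 4.3 Algorithms that do not use race

Suppose that the algorithm of Theorem 2 is run on the records of both groups with race removed, and that the pooled search rate is at least $\pi$. Since $\tau\ge0$, everyone searched at $\tau$ has risk at least $c-\tau$, whatever their race. Everyone added at $\tau'$ has lower risk. Thus (1) holds for the pooled data.

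The proof of Theorem 2 uses the relation $\preceq$ only through (1). Its bound on inherited bias therefore holds with $X$ drawn from the whole population. This controls increases in scores, although it does not sign the change in the gap between groups.

## 5 Illustration: Logistic Regression

Our lower bounds apply to all algorithms, and their constants are small. A familiar algorithm can do much worse. Let $d=3$ and $N=X_1+X_2+X_3$. Table 2 describes a population of African Americans, with each mass spread evenly over the feature vectors that have the given $N$. Take $c=0.6$. Unbiased police search those with $U=1$, and police with $\tau=0.5$ search everyone.

*Table 2: A population in which logistic regression inherits bias*

| $N$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| Mass with $U=1$ (risk) | 9 (2/3) | 21 (2/3) | 435 (3/5) | 153 (1) |
| Mass with $U=0$ (risk) | 732 (0.1) | 2870 (0.55) | 0 | 0 |
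| Fitted risk, $\tau=0$ | 1/9 | 1/3 | 2/3 | 8/9 |
| Hits minus fitted hits, $\tau=0$ | 5 | 7 | −29 | 17 |
| Fitted risk, $\tau=0.5$ | 1/5 | 1/2 | 4/5 | 16/17 |
| Hits minus fitted hits, $\tau=0.5$ | −69 | 147 | −87 | 9 |

Consider the population logistic regression of $Y$ on an intercept and the three features, among those searched. The fitted risks in the table have odds $4^N/8$ and $4^N/4$, so both are logistic models. Each row of residuals sums to zero and is orthogonal to $N$. By symmetry the score equations hold, and by strict concavity these are the unique fits.

Prejudice thus doubles the fitted odds of *every* individual, even though the true hit rate weakly falls in every cell. An automated rule with cutoff $0.4$ searches 14 percent of the group when trained on the unbiased data. It searches 82 percent when trained on the biased data.

## 6 Conclusion

We asked whether bias reversal can be guaranteed without a fully interacted model. For algorithms that are right on average and can fit a main effect, it cannot. When features are many, the best guarantee improves only as $1/\log n$, and averaging fits across levels of complexity attains that rate.

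Rambachan and Roth showed that the choice of label and training sample determines whether human bias is inherited or reversed. Our results show that the way an algorithm pools across individuals matters as well. It remains open whether interactions of order $m$ can achieve a rate near $1/m$ when the features are dependent.

## A Remaining Proofs

### A.1 Proof of Corollary 1

Let $\chi_B=2\cdot1_B-1$, so that $y_B=\frac58-\frac18\chi_B$. In each part we draw a random set $B$ that depends on $k$ features. Its distribution is invariant under complementation and under $B\mapsto B\oplus z$. Theorem 1 then gives
$$24(k+1)\varepsilon\ \ge\ \mathbb E\big[(f_B-y_B)\chi_B\big]=\tfrac18+\mathbb E[f_B\chi_B],\tag{4}$$
where expectations are over $B$ and a uniform $X$.

*Part 1.* Let $k=m+1$, and let $\chi_B=\pm(-1)^{x_1+\dots+x_k}$ with a fair sign. This function is orthogonal to every function of at most $m$ features, so $\mathbb E[f_B\chi_B]=0$.

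*Part 2.* Let $k=\lceil\log_2n\rceil+3$. Put each of the $2^k$ cells defined by the first $k$ features into $B$ independently with probability $1/2$. The event that some training record lies in the cell of $X$ is independent of $B$ and has probability at most $n2^{-k}\le1/8$.

Off this event, $\chi_B(X)$ is a fair sign independent of $\hat f(X)$. On it, $\hat f(X)\chi_B(X)\ge-1(X\notin B)$, and $X\notin B$ has conditional probability $1/2$. Hence $\mathbb E[f_B\chi_B]\ge-1/16$.

*Part 3.* We use the standard parity argument [13]. Let $\chi_B$ be the parity of a uniformly random set of $k$ features, multiplied by a fair sign. Let $D_*=(D_\emptyset+D_{\mathcal X})/2$. Answer each query with its mean under $D_*$ when that answer is valid, and with its true mean otherwise.

For a query $g$, we have $\mathbb E_{D_B}g-\mathbb E_{D_*}g=\mathbb E_X[\chi_B\gamma]$, where
$$\gamma(x)=\tfrac12\big(\mathbb E_{D_{\mathcal X}}[g\mid X=x]-\mathbb E_{D_\emptyset}[g\mid X=x]\big)\in[-1,1].$$
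By Parseval's identity, this difference exceeds $\sigma$ in absolute value for at most $\sigma^{-2}$ sets of features.

Fix the algorithm's random seed, and consider the queries it makes when every answer comes from $D_*$. For all but $q\sigma^{-2}\le\frac18\binom dk$ sets of features, all of these answers are valid under both signs, so the output does not depend on the sign. Such sets contribute zero to $\mathbb E[f_B\chi_B]$. For any other set, the output has inner product at least $-1/2$ with $\chi_B$. Hence $\mathbb E[f_B\chi_B]\ge-1/16$.

Substituting into (4) gives the three bounds. $\Box$

### A.2 Proof of Theorem 2

Sums over $j$ run from $J+1$ to $2J$. Since $J\ge1$ and $\eta\ge n^{-1/2}$, we have $n\ge256^2$ and $2J\le n$.

For weights $w\ge0$ on $\mathcal X$ with total mass at most 1, let $\langle f,g\rangle_w=\sum_xw(x)f(x)g(x)$, with norm $\|\cdot\|_w$. Given $y:\mathcal X\to[0,1]$, call a sequence of formulas $(h_j)$ a *ladder for $(w,y)$* if
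$$\|y-h_j\|_w^2+\lambda_j|h_j|\le\|y-f\|_w^2+\lambda_j(|f|+1)\quad\text{for all }j\text{ and all formulas }f.\tag{5}$$
A ladder always exists, because there are finitely many formulas of each size and we may take exact minimizers.

For any sequence of formulas $g=(g_j)$, let $g_J$ be the constant $0$, which has size 1. Define the *energy*
$$\mathcal E_w(g)=\sum_j\Big(\|g_j-g_{j-1}\|_w^2+\lambda_j\big(|g_j|+|g_{j-1}|+1\big)\Big).$$
The bounds in the following lemma do not grow with $J$.

**Lemma 1.** *Let $h$ be a ladder for $(w,y)$. Then*

*(a) $\sum_j|\langle y-h_j,g_j\rangle_w|\le\mathcal E_w(g)$ for every sequence of formulas $g$;*

*(b) $\mathcal E_w(h)\le34$.*

*Proof.* We drop the subscript $w$. Apply (5) to $f=\mathrm{clip}(h_j+2^{-r}(g-g'))$ for formulas $g,g'$. Clipping cannot increase the distance to $y$. Expanding the square, and then exchanging $g$ and $g'$, gives
$$|\langle y-h_j,g-g'\rangle|\le2^{-r-1}\Big(\|g-g'\|^2+4^r\lambda_j\big(|g|+|g'|+1\big)\Big).\tag{6}$$

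For (a), write $g_j=\sum_{i=J+1}^j(g_i-g_{i-1})$, and apply (6) to the $i$th term with $r=j-i$. Since $4^{j-i}\lambda_j=\lambda_i$, the bound is $2^{-(j-i)-1}$ times the $i$th summand of the energy. These factors sum to at most 1 over $j\ge i$.

For (b), let $V_j=\|y-h_j\|^2+\lambda_j|h_j|$. Applying (5) at level $j+1$ with $f=h_j$, and using $|h_j|\ge1$, gives
$$V_{j+1}\le V_j-\tfrac12\lambda_j|h_j|.$$
Taking $f=0$ gives $V_{J+1}\le9/8$, and clearly $V_{2J}\ge\lambda_{2J}|h_{2J}|$. Hence $\sum_j\lambda_j|h_j|\le9/4$. With $\beta_j=\lambda_j(|h_j|+|h_{j-1}|+1)$, it follows that
$$\sum_j\beta_j\le\tfrac94+\big(\tfrac9{16}+\tfrac1{16}\big)+\tfrac1{12}<3.$$

Now let $\Delta_j=h_j-h_{j-1}$ for $j\ge J+2$. Applying (6) with $r=1$ at levels $j-1$ and $j$,
$$\|\Delta_j\|^2=\langle y-h_{j-1},\Delta_j\rangle-\langle y-h_j,\Delta_j\rangle\le\tfrac12\|\Delta_j\|^2+5\beta_j.$$
Thus $\|\Delta_j\|^2\le10\beta_j$. The first increment has squared norm at most 1, so the energy is at most $1+30+3$. $\Box$

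We now prove the theorem in four steps.

*Step 1: the fitted formulas form a ladder.* A formula of size $\ell$ can be written in prefix notation with $(3\ell-1)/2$ symbols, from an alphabet of size $|H|+n+1\le2|H|$. There are therefore at most $(2|H|)^{2\ell}$ such formulas. By Hoeffding's inequality and a union bound, the event
$$|\hat L(f)-L(f)|\le\eta\sqrt{|f|}\quad\text{for all formulas }f\tag{7}$$
fails with probability at most $\sum_{\ell\ge1}2(2n)^{-2\ell}\le n^{-2}$.

Comparison with $f=0$ shows that minimizers of $\hat L(f)+\lambda_j|f|$ and of $L(f)+\lambda_j|f|$ have size at most $4^{j+1}$. On (7), $h_j$ therefore minimizes the latter objective to within $2^{j+2}\eta$. This is at most $\lambda_j$, because $4\eta\cdot64^J\le1$. Finally, $L(f)$ differs by a constant from $\|y-f\|_w^2$, where $w=ps$. So on (7), the fitted formulas are a ladder for $(w,y)$.

*Step 2: accuracy and calibration.* On (7), for any $f\in H$,
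$$L(h_j)\le\hat L(f)-\lambda_j(|h_j|-1)+\eta|h_j|\le L(f)+2\eta,$$
since $\lambda_j\ge\eta$. By convexity, the same bound holds for $\hat f$.

On a simple law, some $f\in H$ is uniformly within $1/n$ of $y$. Using $p\le w/\pi$ and allowing for the failure of (7),
$$\mathrm{Main}\le\sqrt{(2\eta+n^{-2})/\pi}+n^{-2}\le2\sqrt{\eta/\pi}.$$
Next, (6) with $g=1$, $g'=0$ and $r=j$ gives $|\langle y-h_j,1\rangle_w|\le2^{1-j}\le2^{-J}$. Hence $\mathrm{Cal}\le2^{-J}+n^{-2}$.

*Step 3: the fits fall little below the search threshold.* Let $D\preceq D'$, take $t$ from (1), and let $\tilde t=\lfloor nt\rfloor/n$. Suppose that (7) holds under $D$. The function
$$\max(h_j,\tilde t)=\mathrm{clip}\Big(\tilde t+\big(\mathrm{clip}(0+(h_j-\tilde t))-0\big)\Big)$$
is a formula of size $|h_j|+4$. Since $y\ge\tilde t$, replacing $h_j$ by it lowers the squared error at each point by at least $(\tilde t-h_j)_+^2$. So (5) gives $\|(\tilde t-h_j)_+\|_w^2\le5\lambda_j$, and
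$$\sum_j\mathbb E\big(t-h_j(X)\big)_+\le\frac Jn+\sum_j\sqrt{\frac{5\lambda_j}\pi}\le\frac3\pi.\tag{8}$$

*Step 4: inherited bias.* Draw one sample from $D$ and one from $D'$, and suppose that (7) holds for both. Let $h$ and $h'$ be the resulting ladders for $(w,y)$ and $(w',y')$, where $w'=ps'$. Let $\hat f$ and $\hat f'$ be their averages. Note that $w\le w'\le p\le w/\pi$.

Let $\varphi=1(\hat f'>\hat f)$ indicate the individuals whose score rises. Choose a ladder $(\varphi_j)$ for $(w',\varphi)$, which is used only in the analysis. Then
$$J\langle\hat f'-\hat f,\varphi\rangle_{w'}=\sum_j\langle h'_j-h_j,\varphi-\varphi_j\rangle_{w'}+\sum_j\langle h'_j-y',\varphi_j\rangle_{w'}+\sum_j\langle y'-h_j,\varphi_j\rangle_{w'}.$$

By Lemma 1(a) for the ladder $(\varphi_j)$, the first sum is at most $\mathcal E_{w'}(h')+\mathcal E_{w'}(h)$. By Lemma 1(b) and $w'\le w/\pi$, this is at most $34+34/\pi$.

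By Lemma 1(a) for the ladder $h'$, the second sum is at most the $w'$-energy of $(\varphi_j)$, which is at most $34$.

The third sum is where the model of discrimination enters. By (1) and $0\le\varphi_j\le1$,
$$\langle y'-h_j,\varphi_j\rangle_{w'}\le\langle y-h_j,\varphi_j\rangle_w+\langle t-h_j,\varphi_j\rangle_{w'-w}\le\langle y-h_j,\varphi_j\rangle_w+\mathbb E(t-h_j)_+.$$
Since $w\le w'$, the $w$-energy of $(\varphi_j)$ is also at most $34$. By Lemma 1(a) for the ladder $h$, together with (8), the third sum is at most $34+3/\pi$.

The three sums total at most $139/\pi$. Since $p\le w'/\pi$,
$$\mathbb E_X\big(\hat f'(X)-\hat f(X)\big)_+\le\frac{139}{\pi^2J}$$
with probability at least $1-2n^{-2}$ over the two samples. The left side never exceeds 1. Taking expectations and applying Jensen's inequality gives
$$\mathrm{Inh}\le\frac{139}{\pi^2J}+\frac2{n^2}\le\frac{140}{\pi^2J}.\qquad\Box$$
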